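# FRACTIONAL CYCLIC MONOTONICITY AND ROTATORS ON REGULAR POLYGONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order of cyclic monotonicity of a linear operator is decided by the angle of its numerical range. In particular, a planar rotator is $n$-cyclically monotone exactly up to the angle $\pi/n$. We ask what a bound $\theta\in\,]0,\pi/2[$ on this angle implies when it is imposed on all derivatives of a continuously differentiable operator on a Hilbert space.

We characterize these operators by explicit $n$-point inequalities built from fractional powers of the cyclic difference. A construction with Bessel functions shows that the inequality is optimal for every $n\ge3$: the rotator by $\psi\in[0,\pi]$, restricted to the vertices of a regular $n$-gon, extends to such an operator if and only if $\psi<\theta+(\pi-2\theta)/n$. We also find the exact range of exponents in a uniform power bound for the Fitzpatrick function. It follows that the Brézis-Haraux range theorem holds for these operators, although they need not be rectangular.

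**Key words.** Bessel function, Brézis-Haraux theorem, cyclic monotonicity, Fitzpatrick function, rotator, sectorial operator.

**AMS subject classifications.** 47H05, 47A12, 33C10, 90C25.

## 1. Introduction

Our standing assumptions are that

$$X \text{ is a real Hilbert space and } 0<\theta<\pi/2. \tag{1.1}$$

An operator $A\colon X\to X$ is *$n$-cyclically monotone* if

$$\sum_{j=0}^{n-1}\langle x_{j+1}-x_j,Ax_j\rangle\le0 \tag{1.2}$$

for all $x_0,\dots,x_{n-1}\in X$, with indices read modulo $n$. Order $2$ is monotonicity, and gradients of convex functions have every order. For linear operators, the intermediate orders are described by an angle.

**Definition 1.1 (sectorial).** *For a continuous linear $M\colon X\to X$, set*

$$\Delta_\theta(M;u,v)=\sin\theta\,\big(\langle u,Mu\rangle+\langle v,Mv\rangle\big)-\cos\theta\,\big(\langle v,Mu\rangle-\langle u,Mv\rangle\big). \tag{1.3}$$

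*We call $M$* $\theta$-sectorial *if $\Delta_\theta(M;u,v)\ge0$ for all $u,v\in X$. The class $\mathcal S_\theta(X)$ consists of all $C^1$ operators $A\colon X\to X$ such that every derivative $DA(x)$ is $\theta$-sectorial.*

The condition on $M$ says that the numerical range of its complexification lies in the sector $|\arg\zeta|\le\theta$.

**Fact 1.2 (Asplund, Shiu).** [1, 13] *Let $n\ge3$. A continuous linear operator is $n$-cyclically monotone if and only if it is $(\pi/n)$-sectorial.*

The model case is the rotator $R_\psi$ of the Euclidean plane. Extending [3], Bauschke, Borwein, and Wang showed for $\psi\in[0,\pi/2]$ that $R_\psi$ is $n$-cyclically monotone exactly when $\psi\le\pi/n$, and they computed its Fitzpatrick functions of all orders [4, Section 7]. For larger $\psi$, the regular $n$-gon violates (1.2). By Rockafellar's theorem [12], the restriction of $R_\psi$ to the vertices of that polygon therefore extends to a subdifferential operator exactly when $\psi\le\pi/n$.

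*Our goal is to measure how much of this linear theory survives in $\mathcal S_\theta(X)$.*

The nonlinear results known to us on angle-bounded and $n$-cyclically monotone operators [2, 6, 7, 10] start from a global inequality such as (1.2). Here the hypothesis concerns only the derivative, and the global inequalities have to be found. They are governed by the angle

$$\psi_n=\theta+\frac{\pi-2\theta}{n}, \tag{1.4}$$

which tends to $\pi/n$ as $\theta\downarrow0$.

We use standard facts on maximal monotone operators from [5]. The symmetric part of $M$ is $M_+$. We identify $\mathbb R^2$ with $\mathbb C$, so that $R_\psi$ is multiplication by $e^{i\psi}$. Once $n$ is fixed, $\omega=e^{2\pi i/n}$.

The results are arranged as follows.

- Sections 2 and 3 supply the tools: an extension result and a family of maps defined by Bessel functions.
- Section 4 characterizes $\mathcal S_\theta(X)$ among $C^1$ operators by *fractional cyclic inequalities* (Theorem 4.2).
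- Section 5 contains the main result. For $n\ge3$ and $\psi\in[0,\pi]$, some member of $\mathcal S_\theta(\mathbb R^2)$ agrees with $R_\psi$ on the vertices of a *regular $n$-gon* if and only if $\psi<\psi_n$ (Theorem 5.3). This gives the exact amount by which $3$-cyclic monotonicity can fail (Corollary 5.4).
- Section 6 determines all exponents in a two-parameter bound for the *Fitzpatrick function* that is uniform over $\mathcal S_\theta$ (Theorem 6.3).
- Section 7 proves the *Brézis-Haraux theorem* when one summand lies in $\mathcal S_\theta(X)$ and the other is maximal monotone (Theorem 7.2).

## 2. Sectorial operators

It is immediate from (1.3) that the $\theta$-sectorial operators form a convex cone containing the symmetric monotone operators. This cone is preserved by congruence $M\mapsto L^*ML$ and by inversion. Members of $\mathcal S_\theta(X)$ are monotone and continuous, hence maximal monotone.

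**Proposition 2.1.** *For $M\in\mathbb R^{2\times2}$, the following are equivalent.*

(i) *$M$ is $\theta$-sectorial.*

(ii) *$M_+$ is positive semidefinite and $|M_{21}-M_{12}|\le2\tan\theta\sqrt{\det M_+}$.*

(iii) *$\operatorname{tr}M\ge0$ and $(M_{21}-M_{12})^2\le4\sin^2\theta\,\det M$.*

*If they hold and $\Delta_\theta(M;e_1,e_2)=0$, then $M$ is a nonnegative multiple of $R_\theta$.*

*Proof.* We have $\langle v,Mu\rangle-\langle u,Mv\rangle=(M_{21}-M_{12})\det(u,v)$. When $M_+$ is positive semidefinite, the infimum of $\langle u,Mu\rangle+\langle v,Mv\rangle$ subject to $|\det(u,v)|=1$ is $2\sqrt{\det M_+}$. This gives (i)⇔(ii). The identity $\det M=\det M_++\frac14(M_{21}-M_{12})^2$ gives (ii)⇔(iii).

Under the last hypothesis, $M_{21}-M_{12}=\tan\theta\operatorname{tr}M$. Then (ii) yields $\operatorname{tr}M_+\le2\sqrt{\det M_+}$, so $M_+$ is a multiple of $\operatorname{Id}$, and the claim follows. ∎

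**Proposition 2.2 (extension).** *Let $U\subseteq\mathbb R^2$ be open, let $C\subset U$ be nonempty, compact, and convex, and let $E\colon U\to\mathbb R^2$ be $C^1$ with $\theta$-sectorial derivatives. Then $E$ agrees on $C$ with a Lipschitz operator $A\in\mathcal S_\theta(\mathbb R^2)$, which is $C^\infty$ if $E$ is.*

*Proof.* The set $C$ is the intersection of the closed discs containing it. By compactness, finitely many of them, with centres $c_l$ and radii $r_l$, have intersection $C'\subset U$. Take a smooth convex $\gamma\colon\mathbb R\to\mathbb R$ that vanishes on $]-\infty,0]$, has $\gamma'>0$ on $]0,+\infty[$, and is affine near $+\infty$. The convex function

$$g(x)=\sum_l\gamma\big(\|x-c_l\|^2-r_l^2\big)$$

has zero gradient on $C'$ and positive definite Hessian off $C'$.

Let $\chi\colon\mathbb R^2\to[0,1]$ be smooth, compactly supported in $U$, and equal to $1$ near $C'$. Set $A=\chi E+\lambda\nabla g$. On the compact support of $\nabla\chi$, the Hessian of $g$ is uniformly positive definite, so $DA$ is $\theta$-sectorial there for large $\lambda$. Elsewhere $\chi$ is locally constant, and $DA$ is a sum of $\theta$-sectorial matrices. ∎

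## 3. Bessel maps

We need the following properties of the modified Bessel functions.

**Fact 3.1.** [11, Chapter 10] *For $0<\nu<1$ and $r>0$, let $K_\nu(r)=\int_0^\infty e^{-r\cosh t}\cosh(\nu t)\,dt$ and $G_\nu(r)=r^\nu K_\nu(r)$. Then:*

(i) *$K_\nu(r)$ is positive and strictly increasing in $\nu$.*

(ii) *$G_\nu'(r)=-r^{2\nu-1}G_{1-\nu}(r)$.*

(iii) *$G_\nu(r)=H_1(r^2)+r^{2\nu}H_2(r^2)$, where $H_1,H_2$ are entire and $H_1(0)>0$.*

(iv) *$K_\nu(r)=\sqrt{\pi/(2r)}\,e^{-r}\big(1+O(1/r)\big)$ as $r\to+\infty$.*

Fix $n\ge2$. For a function $\Phi$ on $\mathbb C$, write $\Phi[r,\varphi]=\Phi(r^{1/n}e^{i\varphi/n})$. A full circle thus corresponds to a $\varphi$-interval of length $2\pi n$.

**Proposition 3.2.** *Let $1\le k\le n-1$ and $\nu=k/n$. There is a unique $C^\infty$ map $\Phi_k\colon\mathbb C\to\mathbb C$ with $\Phi_k(0)=0$ and*

$$d\Phi_k=\frac{n\sin\pi\nu}{\pi}\,e^{-\operatorname{Re}z^n}\Big(z^{k-1}G_{1-\nu}(|z|^n)\,dz+\bar z^{\,n-k-1}G_\nu(|z|^n)\,d\bar z\Big). \tag{3.1}$$

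*It has the following properties.*

(i) *For $\beta\in\mathbb R$, set $\Phi_k^\beta(z)=e^{i(1-2\nu)\beta}\,\Phi_k(e^{2i\beta/n}z)$. Then*

$$D\Phi_k^\beta=\rho_\beta\,D\Phi_k\,R_\beta,\qquad\text{where }\rho_\beta(z)=\exp\operatorname{Re}\big((1-e^{2i\beta})z^n\big). \tag{3.2}$$

(ii) *$\Phi_k(\omega z)=\omega^k\Phi_k(z)$ and $\overline{\Phi_k}=\Phi_{n-k}$.*

(iii) *As $r\to+\infty$, we have $\Phi_k[r,\varphi]\to\omega^{jk}$ and $\partial_\varphi\Phi_k[r,\varphi]\to0$, uniformly on compact subsets of $](2j-1)\pi,(2j+1)\pi[$, for every $j\in\mathbb Z$.*

(iv) *$\int_0^{2\pi}|\partial_\varphi\Phi_k[r,\varphi]|\,d\varphi\to|\omega^k-1|$, and $\Phi_k$ is bounded.*

*Proof.* Set $f=z^{k-1}G_{1-\nu}(|z|^n)$ and $g=\bar z^{\,n-k-1}G_\nu(|z|^n)$. Both are smooth on $\mathbb C$, because only even powers of $|z|$ occur in Fact 3.1(iii). By Fact 3.1(ii),

$$\partial_{\bar z}f=-\tfrac n2z^{n-1}g,\qquad\partial_zg=-\tfrac n2\bar z^{\,n-1}f.$$

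Consequently,

$$\partial_{\bar z}\big(e^{-\operatorname{Re}z^n}f\big)=-\tfrac n2e^{-\operatorname{Re}z^n}\big(\bar z^{\,n-1}f+z^{n-1}g\big)=\partial_z\big(e^{-\operatorname{Re}z^n}g\big).$$

The form in (3.1) is therefore closed, and it defines $\Phi_k$.

(i): The chain rule and (3.1) give $\partial_z\Phi_k^\beta=e^{i\beta}\rho_\beta\,\partial_z\Phi_k$ and $\partial_{\bar z}\Phi_k^\beta=e^{-i\beta}\rho_\beta\,\partial_{\bar z}\Phi_k$. This is (3.2).

(ii): For the first identity, take $\beta=\pi$ in (i). For the second, conjugate (3.1).

(iii)&(iv): Since $\partial_\varphi=\frac in(z\partial_z-\bar z\partial_{\bar z})$, Fact 3.1(iv) yields

$$\begin{aligned}\partial_\varphi\Phi_k[r,\varphi]&=\frac{i\sin\pi\nu}{\pi}\,re^{-r\cos\varphi}e^{i\nu\varphi}\big(K_{1-\nu}(r)-e^{-i\varphi}K_\nu(r)\big)\\&=i\sin(\pi\nu)\,\delta_r(\varphi)\,e^{i\nu\varphi}\big(1-e^{-i\varphi}+O(1/r)\big),\end{aligned}\tag{3.3}$$

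where $\delta_r(\varphi)=\sqrt{r/(2\pi)}\,e^{-r(1+\cos\varphi)}$. On $[0,2\pi]$, the function $\delta_r$ tends to zero uniformly away from $\pi$, and its integral tends to $1$. This proves both assertions about $\partial_\varphi\Phi_k$. Together with (ii), it also gives

$$(\omega^k-1)\Phi_k[r,0]=\int_0^{2\pi}\partial_\varphi\Phi_k[r,\varphi]\,d\varphi\to2i\sin(\pi\nu)e^{i\pi\nu}=\omega^k-1.$$

Thus $\Phi_k[r,0]\to1$. The remaining assertions follow from (ii) and integration in $\varphi$. ∎

**Remark 3.3.** In the variable $z^n$, the functions $e^{\operatorname{Re}z^n}\Phi_k$ are branched solutions of the modified Helmholtz equation. Solutions of this kind go back to Sommerfeld's work on diffraction [14]. We shall exploit the fact that neither $\rho_\beta$ nor $R_\beta$ in (3.2) depends on $k$.

## 4. Fractional cyclic monotonicity

Let $S$ be the cyclic shift on $X^n$, given by $(S\mathbf x)_j=x_{j+1}$. Using principal powers, set

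$$L=(\operatorname{Id}-S)^{1-\theta/\pi}(\operatorname{Id}-S^*)^{\theta/\pi}. \tag{4.1}$$

Concretely, write $x_j=\sum_{k=0}^{n-1}\omega^{jk}\hat x_k$ in the complexification of $X$. Then

$$(L\mathbf x)_j=\sum_{k=0}^{n-1}\lambda_k\omega^{jk}\hat x_k,\qquad\lambda_k=(1-\omega^k)e^{i(1-2k/n)\theta}. \tag{4.2}$$

Summing a geometric series gives

$$\sum_{k=0}^{n-1}e^{i(1-2k/n)\theta}\omega^{-kl}=\sin\theta\,\Big(i+\cot\frac{\theta+l\pi}{n}\Big).$$

Since $\lambda_0=0$, Fourier inversion shows that

$$(L\mathbf x)_j=\frac{\sin\theta}{n}\sum_{l=1}^{n-1}\Big(\cot\frac{\theta+(l-1)\pi}{n}-\cot\frac{\theta+l\pi}{n}\Big)(x_j-x_{j+l}). \tag{4.3}$$

We now fill a cycle with a surface and obtain $L$ as a boundary term. The general idea of realizing a fractional operator through an extension is familiar from [9].

**Proposition 4.1.** *Let $A\colon X\to X$ be $C^1$, let $\mathbf x\in X^n$, and set $P=\hat x_0+\sum_{k=1}^{n-1}\Phi_k\hat x_k$. Then $P$ maps $\mathbb C$ into $X$ and, with $z=a+ib$,*

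$$\sum_{j=0}^{n-1}\langle(L\mathbf x)_j,Ax_j\rangle=\lim_{r\to+\infty}\iint_{|z|^n\le r}\rho_\theta\,\Delta_\theta\big(DA(P);P_a,P_b\big)\,da\,db. \tag{4.4}$$

*Proof.* Set $Q=\sum_{k=1}^{n-1}\Phi_k^\theta\hat x_k$. In both $P$ and $Q$, the terms with indices $k$ and $n-k$ are conjugate, so both maps take values in $X$. By (3.2),

$$Q_a=\rho_\theta(\cos\theta\,P_a+\sin\theta\,P_b),\qquad Q_b=\rho_\theta(-\sin\theta\,P_a+\cos\theta\,P_b).$$

With $M=DA(P)$, Green's theorem gives

$$\oint_{|z|^n=r}\langle AP,dQ\rangle=\iint_{|z|^n\le r}\big(\langle MP_a,Q_b\rangle-\langle MP_b,Q_a\rangle\big)=-\iint_{|z|^n\le r}\rho_\theta\,\Delta_\theta(M;P_a,P_b). \tag{4.5}$$

The range of $P$ is bounded and lies in a finite-dimensional subspace, so $A\circ P$ is bounded. Consider the intervals

$$I_j=[(2j+1)\pi-3\theta,\ (2j+1)\pi-\theta]\subset\,](2j-1)\pi,(2j+1)\pi[.$$

We apply Proposition 3.2(iii)&(iv), noting that $\Phi_k^\theta[r,\varphi]=e^{i(1-2k/n)\theta}\Phi_k[r,\varphi+2\theta]$. Outside these intervals, $\partial_\varphi Q\to0$ uniformly. On $I_j$, we have $P\to x_j$ uniformly, the $L^1$ norm of $\partial_\varphi Q$ stays bounded, and

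$$\int_{I_j}\partial_\varphi Q\,d\varphi\to\sum_{k=1}^{n-1}e^{i(1-2k/n)\theta}(\omega^k-1)\omega^{jk}\hat x_k=-(L\mathbf x)_j.$$

Hence the left side of (4.5) tends to $-\sum_j\langle(L\mathbf x)_j,Ax_j\rangle$. ∎

**Theorem 4.2 (fractional cyclic monotonicity).** *Let $A\colon X\to X$ be $C^1$. Then $A\in\mathcal S_\theta(X)$ if and only if, for every $n\ge2$ and all $x_0,\dots,x_{n-1}\in X$,*

$$\sum_{j=0}^{n-1}\sum_{l=1}^{n-1}\frac{\langle x_{j+l}-x_j,Ax_j\rangle}{\sin\frac{\theta+(l-1)\pi}{n}\,\sin\frac{\theta+l\pi}{n}}\le0. \tag{4.6}$$

*Proof.* By (4.3), inequality (4.6) says that $\sum_j\langle(L\mathbf x)_j,Ax_j\rangle\ge0$.

"⇒": Apply Proposition 4.1.

"⇐": Let $n\ge3$, let $u,v\in X$, and set $h_j=\cos(2\pi j/n)u+\sin(2\pi j/n)v$. Since $\lambda_1=2\sin(\pi/n)e^{i(\psi_n-\pi/2)}$, every continuous linear $M$ satisfies

$$\sum_{j=0}^{n-1}\langle(L\mathbf h)_j,Mh_j\rangle=n\sin(\pi/n)\,\Delta_{\psi_n}(M;u,v). \tag{4.7}$$

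Apply (4.6) to the points $x+\varepsilon h_j$. Because $\sum_j(L\mathbf h)_j=0$, we may subtract $Ax$ from all the values of $A$. Dividing by $\varepsilon^2$ and letting $\varepsilon\downarrow0$, we find $\Delta_{\psi_n}(DA(x);u,v)\ge0$. Finally, $\psi_n\to\theta$ as $n\to\infty$. ∎

**Remark 4.3.** As $\theta\downarrow0$, the operator $L$ tends to $\operatorname{Id}-S$, and we recover (1.2). At $\theta=\pi/2$, the weights for $l$ and $n-l$ agree, and (4.6) is a sum of two-point monotonicity inequalities. Thus (4.6) connects the two families of inequalities used for gradient and for general monotone nonlinearities in stability analysis (see, e.g., [15]).

## 5. Rotators on regular polygons

In this section $n\ge3$, $\Phi=\Phi_1$, and $\Pi$ is the interior of the polygon with vertices $1,\omega,\dots,\omega^{n-1}$. We first construct an operator on $\Pi$ for which the integrand in (4.4) vanishes.

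**Proposition 5.1.** *The map $\Phi$ is an orientation-preserving diffeomorphism of $\mathbb C$ onto $\Pi$.*

*Proof.* For $z\neq0$, (3.1) and Fact 3.1(i) give

$$\frac{|\partial_{\bar z}\Phi|}{|\partial_z\Phi|}=\frac{K_{1/n}(|z|^n)}{K_{1-1/n}(|z|^n)}<1.$$

At the origin, $\partial_{\bar z}\Phi=0\ne\partial_z\Phi$. Thus $\det D\Phi>0$ everywhere.

By Proposition 3.2, the arc $\Phi[r,\varphi]$, $2\pi j\le\varphi\le2\pi(j+1)$, has endpoints tending to $\omega^j$ and $\omega^{j+1}$, and its length tends to the distance between them. So it eventually lies in any prescribed convex neighbourhood of that side of $\Pi$.

Fix $w\notin\partial\Pi$. For large $r$, the curve $\Phi[r,\cdot]$ therefore has the same winding number about $w$ as $\partial\Pi$. Since $\det D\Phi>0$, this number counts the preimages of $w$ in the disc $|z|^n<r$. Points of $\Pi$ thus have exactly one preimage, and points outside $\overline\Pi$ have none. As $\Phi$ is open, points of $\partial\Pi$ have none either. ∎

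**Example 5.2 (extremal operator).** *Define*

$$E=R_{\psi_n}\circ\Phi\circ R_{-(\pi-2\theta)/n}\circ\Phi^{-1}\colon\Pi\to\mathbb R^2. \tag{5.1}$$

*Then $E$ is a diffeomorphism onto $R_{\psi_n}\Pi$, it commutes with multiplication by $\omega$, and its derivatives are $\theta$-sectorial. Moreover,*

$$\lim_{r\to+\infty}E\big(\Phi[r,\varphi]\big)=\begin{cases}e^{i\psi_n},&\text{if }-2\theta<\varphi<\pi;\\ e^{i\psi_n}\omega^{-1},&\text{if }-\pi<\varphi<-2\theta.\end{cases}\tag{5.2}$$

*Proof.* The first two claims follow from Propositions 5.1 and 3.2(ii). Set $\beta=\theta-\pi/2$. Then $\psi_n=\pi/2+(1-2/n)\beta$, so $E\circ\Phi=R_{\pi/2}\Phi_1^\beta$. Every $2\times2$ matrix $N$ satisfies $N^*R_{\pi/2}N=(\det N)R_{\pi/2}$. Hence (3.2) gives

$$D\Phi^*\,DE(\Phi)\,D\Phi=\rho_\beta\,D\Phi^*R_{\pi/2}D\Phi\,R_\beta=\rho_\beta\det(D\Phi)\,R_\theta. \tag{5.3}$$

Thus $DE$ is congruent to $R_\theta$ and is $\theta$-sectorial. Finally, $E(\Phi[r,\varphi])=e^{i\psi_n}\Phi[r,\varphi+2\theta-\pi]$, so (5.2) follows from Proposition 3.2(iii). ∎

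**Theorem 5.3 (main result).** *Let $n\ge3$, $0<\theta<\pi/2$, and $\psi\in[0,\pi]$. There exists $A\in\mathcal S_\theta(\mathbb R^2)$ with $A\omega^j=R_\psi\omega^j$ for all $j$ if and only if*

$$\psi<\theta+\frac{\pi-2\theta}{n}. \tag{5.4}$$

*In this case one can take $A=B+\varepsilon\operatorname{Id}$, where $\varepsilon>0$ and $B\in\mathcal S_\theta(\mathbb R^2)$ is $C^\infty$ and Lipschitz.*

*Proof.* "⇐": Set $a_r=\Phi[r,0]$, which is positive by (3.1), and $\mu_r=E(a_r)/a_r$. Then $\mu_r\to e^{i\psi_n}$ by (5.2). Fix $r$ with $\psi<\arg\mu_r<\pi/2$.

By Proposition 2.2, $E$ agrees on the convex hull of the points $a_r\omega^j$ with a smooth Lipschitz $\tilde E\in\mathcal S_\theta(\mathbb R^2)$. Write $e^{i\psi}=c\mu_r+\varepsilon$ with $c\ge0$ and $\varepsilon>0$. Then

$$Ax=\frac{c}{a_r}\tilde E(a_rx)+\varepsilon x$$

has the required properties.

"⇒": Take $x_j=\omega^j$ in Proposition 4.1, so that $P=\Phi$. By (4.7), applied to $R_\psi$, the left side of (4.4) is

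$$2n\sin(\pi/n)\sin(\psi_n-\psi).$$

It is nonnegative, and hence $\psi\le\psi_n$.

Suppose that $\psi=\psi_n$. The continuous nonnegative integrand in (4.4) then vanishes identically. By Proposition 2.1, $D\Phi^*DA(\Phi)D\Phi$ is everywhere a multiple of $R_\theta$. Comparison with (5.3) shows that $DA=\kappa\,DE$ on $\Pi$ for some real function $\kappa$.

The $C^1$ map $A\circ E^{-1}$ is thus holomorphic with real derivative, so $\kappa$ is constant. Therefore $A-\kappa E$ is constant on $\Pi$. By (5.2), $E$ has no limit at the vertex $1$, whereas $A$ is continuous there. This forces $\kappa=0$. Then $A$ is constant on $\overline\Pi$, contrary to its values at the vertices. ∎

In particular, for each $n\ge3$, inequality (4.6) fails for some member of $\mathcal S_\theta(\mathbb R^2)$ if the angle in its weights is decreased. For three points, we obtain the following constant.

**Corollary 5.4.** *Every $A\in\mathcal S_\theta(X)$ satisfies, for all $x_0,x_1,x_2\in X$,*

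$$\sum_{j=0}^2\langle x_{j+1}-x_j,Ax_j\rangle\le\frac{\sin(\theta/3)}{\sqrt3\,\cos((\pi+\theta)/3)}\sum_{j=0}^2\langle x_{j+1}-x_j,Ax_{j+1}-Ax_j\rangle. \tag{5.5}$$

*The constant is best possible for $X=\mathbb R^2$.*

*Proof.* Set $C_\pm=\sum_j\langle x_{j\pm1}-x_j,Ax_j\rangle$. For $n=3$, (4.6) reads

$$\sin\tfrac{\pi-\theta}3\,C_++\sin\tfrac\theta3\,C_-\le0.$$

The sum on the right of (5.5) is $-C_+-C_-$, and $\sin\frac{\pi-\theta}3-\sin\frac\theta3=\sqrt3\cos\frac{\pi+\theta}3$. This proves (5.5). For the operators in Theorem 5.3 and $x_j=\omega^j$, the two sums in (5.5) equal $3\sqrt3\sin(\psi-\pi/3)$ and $9\cos\psi$. Now let $\psi\uparrow(\pi+\theta)/3$. ∎

Call an operator *locally $m$-cyclically monotone* if every point has a neighbourhood on which it is $m$-cyclically monotone.

**Corollary 5.5.** *Let $m,n\ge3$ and $\psi\in[0,\pi]$. The restriction of $R_\psi$ to the $n$th roots of unity extends to a $C^1$ locally $m$-cyclically monotone operator on $\mathbb R^2$ if and only if*

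$$1-\frac{2\psi}{\pi}>\Big(1-\frac2m\Big)\Big(1-\frac2n\Big). \tag{5.6}$$

*Proof.* Condition (5.6) is (5.4) with $\theta=\pi/m$. The derivatives of such an extension are $m$-cyclically monotone, so necessity follows from Fact 1.2.

Conversely, take $A=B+\varepsilon\operatorname{Id}$ from Theorem 5.3, and fix $x$. The linear operator $DB(x)$ is $m$-cyclically monotone by Fact 1.2. Near $x$, the operator $B-DB(x)$ is Lipschitz with some constant $\delta\le\varepsilon/(2m)$. For an $m$-cycle in that neighbourhood with side lengths $\ell_j$, the cyclic sum (1.2) is at most

$$\delta\Big(\sum_j\ell_j\Big)^2-\frac\varepsilon2\sum_j\ell_j^2\le0.\qquad∎$$

**Remark 5.6.** By [4, Proposition 7.1], a $3$-cyclically monotone rotator turns an equilateral triangle by at most $60^\circ$. A smooth locally $3$-cyclically monotone operator can turn its vertices by any angle below $80^\circ$, but not by $80^\circ$.

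The sufficiency part of Theorem 5.3 is proved only for regular polygons. We do not know whether (5.4) allows $R_\psi$ to be extended from every $n$-point set.

## 6. The Fitzpatrick function

For a monotone $A\colon X\to X$, the Fitzpatrick function is

$$F_A(x,u)=\langle x,u\rangle+\sup_{z\in X}\langle x-z,Az-u\rangle. \tag{6.1}$$

Write $\Gamma(x,y)=\langle x-y,Ax-Ay\rangle$. The operator is *angle-bounded* [2, 6] if $\langle x-z,Az-Ay\rangle\le C\,\Gamma(x,y)$ for some constant $C$ and all $x,y,z$. We study the weaker estimate

$$\langle x-z,Az-Ay\rangle\le s\,\Gamma(y,z)+t\,\Gamma(x,z)+Cs^{-p}t^{-q}\,\Gamma(x,y), \tag{6.2}$$

required for all $x,y,z\in X$ and $s,t\in\,]0,1]$.

**Proposition 6.1.** *Let $p,q>0$ satisfy $pq\ge(1+p+q)\tan^2\theta$. Then every $A\in\mathcal S_\theta(X)$ satisfies (6.2), with $C$ depending only on $p$ and $q$.*

*Proof.* It suffices to treat $t\le s$. Indeed, for $A_\varepsilon=A+\varepsilon\operatorname{Id}$, the inverse $A_\varepsilon^{-1}$ belongs to $\mathcal S_\theta(X)$. Passing to this inverse and to the points $(A_\varepsilon y,A_\varepsilon x,A_\varepsilon z)$ interchanges the roles of $(s,p)$ and $(t,q)$, and we may then let $\varepsilon\downarrow0$.

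Set $c=1+1/p$, and suppose for now that $t\le s\le1/(2+2c)$. After translations, $x=0$ and $Ay=0$. We may assume that the left side of (6.2), namely $T=-\langle z,Az\rangle$, is positive. For $a\in\,]0,1]$ and $b\in\,]0,1[$, set

$$w=az+(1-a)by,\qquad f=\langle z-by,Aw\rangle,\qquad g=\langle y,Aw\rangle,$$

and $H=T+\Gamma(x,z)+\Gamma(x,y)/a$. Monotonicity between $w$ and the points $y$, $0$, and $z$ gives, respectively,

$$af-(1-b)g\ge0,\qquad af+bg\ge-aH,\qquad f\le-(1-b)T+b\,\Gamma(y,z). \tag{6.3}$$

In particular, $-H\le f\le\Gamma(y,z)$.

Let $\kappa=1/(1+q)$, $N=p\kappa$, and $W=a^\kappa b^{N+1}$. Consider the form

$$\eta=f\,dW_b+(1-a)g\,dW_a=\langle Aw,\ w_a\,dW_b+w_b\,dW_a\rangle.$$

Since $w_{aa}=w_{bb}=0$, the $X$-valued form $w_a\,dW_b+w_b\,dW_a$ is closed. With $M=DA(w)$, the coefficient of $da\wedge db$ in $d\eta$ is therefore

$$W_{bb}\langle w_a,Mw_a\rangle-W_{aa}\langle w_b,Mw_b\rangle+W_{ab}\big(\langle w_b,Mw_a\rangle-\langle w_a,Mw_b\rangle\big). \tag{6.4}$$

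The hypothesis on $p,q$ is equivalent to $W_{ab}^2\tan^2\theta\le-W_{aa}W_{bb}$. Applying Definition 1.1 to the vectors $\sqrt{W_{bb}}\,w_a$ and $\pm\sqrt{-W_{aa}}\,w_b$, we see that (6.4) is nonnegative.

Next define a curve $b=b(a)$ by $b(1)=s$ and

$$-\frac{a\,b'}{b}=\frac{\kappa\,(N+1-(1-\kappa)\sigma)}{(N+1)(N+\kappa\sigma)},\qquad\sigma=\frac{(1-a)b}{1-b}. \tag{6.5}$$

The right side is bounded for $\sigma\ge0$ and negative for large $\sigma$. Hence the solution exists on $]0,1]$ and stays in $]0,1[$. Along this curve,

$$-a\frac{d}{da}\log W_a=\frac{N+\kappa}{N+\kappa\sigma}>0,\qquad dW_b=-\frac{a(1-a)}{1-b}\,dW_a.$$

Thus $\eta=(1-a)\big(g-af/(1-b)\big)dW_a$ on the curve. By (6.3), its integral in the direction of decreasing $a$ is nonpositive.

Set $a_0=s^pt^{1+q}$, and apply Green's theorem to the region $a_0\le a\le1$, $\delta\le b\le b(a)$. The total boundary integral is nonnegative. The top contributes at most zero, and the bottom contributes $O(\delta^N)$. By (6.3), as $\delta\downarrow0$ the right side contributes at most

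$$(N+1)s^N\big(-(1-s)T+s\,\Gamma(y,z)\big).$$

On the left side, which is traversed downwards, $\eta=W_{bb}(f+\lambda bg/a_0)\,db$ with $\lambda=(1-a_0)/p$. There

$$f+\lambda bg/a_0=\lambda(f+bg/a_0)+f-\lambda f\ge-c\big(H+\Gamma(y,z)\big).$$

So the left side contributes at most $(N+1)a_0^\kappa c\,(H+\Gamma(y,z))$. Since $a_0^\kappa=ts^N$, we conclude that

$$(1-s-ct)T\le(s+ct)\Gamma(y,z)+ct\,\Gamma(x,z)+cs^{-p}t^{-q}\Gamma(x,y).$$

The restriction $t\le s\le1/(2+2c)$ now gives

$$T\le(2+2c)\big(s\,\Gamma(y,z)+t\,\Gamma(x,z)+s^{-p}t^{-q}\Gamma(x,y)\big).$$

For general $t\le s\le1$, apply this with both parameters divided by $2+2c$. ∎

The next example provides the matching lower bound.

**Example 6.2.** *Let $\alpha,\beta,\mu>0$ satisfy $\alpha+\beta+\mu=1$ and*

$$gh<\sin^2\theta\,(\alpha+h)(\beta+g)\quad\text{whenever }g,h\ge0\text{ and }g+h=\mu. \tag{6.6}$$

*There is $c\in\,]0,1]$ such that, for every $\xi\ge0$, some $A\in\mathcal S_\theta(\mathbb R^2)$ and some $x,y,z$ satisfy*

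$$\langle x-z,Az-Ay\rangle\ge ce^{\mu\xi},\quad\Gamma(x,y)\le1,\quad\Gamma(y,z)\le e^{(\mu+\alpha)\xi},\quad\Gamma(x,z)\le e^{(\mu+\beta)\xi}. \tag{6.7}$$

*Proof.* Choose $\varepsilon\in\,]0,1[$ such that (6.6) remains true when its left side is multiplied by $(1+\varepsilon/2)^2$. Parametrize the open positive quadrant by

$$w(r,\xi)=r\big(e^{(1-\alpha)\xi},e^{-\alpha\xi}\big),\qquad r>0,\ \xi\in\mathbb R.$$

For $r<1$, set $g=\mu r^\varepsilon$, $h=\mu-g$, $f=(1-r^\varepsilon)^{1/\varepsilon}$, and

$$Bw=-f\,\big((\alpha+h)e^{-\beta\xi},\ (\beta+g)e^{(1-\beta)\xi}\big).$$

Set $Bw=0$ for $r\ge1$. Then $B$ is $C^1$ because $\varepsilon<1$.

Let $r<1$, $v_1=r\,\partial_rw$, and $v_2=\partial_\xi w$. Using $rf'=-fg/h$ and $rg'=\varepsilon g=-rh'$, we compute

$$\big(\langle v_j,DB(w)v_k\rangle\big)_{j,k}=rfe^{\mu\xi}\begin{pmatrix}g/h&-g\\(1+\varepsilon)g&(\alpha+h)(\beta+g)-gh\end{pmatrix}.$$

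The last matrix has positive trace, and its determinant is $(g/h)(\alpha+h)(\beta+g)+\varepsilon g^2$. By the choice of $\varepsilon$, it satisfies Proposition 2.1(iii). All derivatives of $B$ are therefore $\theta$-sectorial.

Take $y=(1,1)$, $z=w(\frac12,\xi)$, and $x=(\delta,\delta)$ with $0<\delta<1$. Then

$$By=0,\qquad-\langle z,Bz\rangle=\tfrac12f(\tfrac12)e^{\mu\xi},\qquad\Gamma(x,y)=(1-\delta)f(\delta)\le1,$$

and $\Gamma(y,z)\le-\langle y,Bz\rangle\le e^{(1-\beta)\xi}$. As $\delta\downarrow0$, we have $Bx\to-(1-\beta,\beta)$, so the limit of $\Gamma(x,z)$ is at most $\frac12e^{(1-\alpha)\xi}$. Hence (6.7) holds for small $\delta$, with $c=\frac14f(\frac12)$. Finally, apply Proposition 2.2 to the convex hull of $x,y,z$. ∎

**Theorem 6.3.** *For $p,q\ge0$, the following are equivalent.*

(i) *$pq\ge(1+p+q)\tan^2\theta$.*

(ii) *There is a constant $C$ such that (6.2) holds for every real Hilbert space $X$ and every $A\in\mathcal S_\theta(X)$.*

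(iii) *There is a constant $C$ such that, for all such $X$ and $A$, all $x,y\in X$, and all $s,t>0$ with $s+t\le1$,*

$$\big(F_A-\langle\cdot,\cdot\rangle\big)\big((1-s)x+sy,\ (1-t)Ay+tAx\big)\le Cs^{-p}t^{-q}\langle x-y,Ax-Ay\rangle. \tag{6.8}$$

*If (i) fails, then (ii) and (iii) already fail for $X=\mathbb R^2$.*

*Proof.* "(ii)⇔(iii)": By (6.1), the left side of (6.8) is the supremum over $z$ of

$$(1-s-t)\langle x-z,Az-Ay\rangle-s\,\Gamma(y,z)-t\,\Gamma(x,z)+st\,\Gamma(x,y).$$

Thus (6.2) implies (6.8) with constant $C+1$. Conversely, (6.8) at $(s/4,t/4)$ implies (6.2) with a larger constant.

"(i)⇒(ii)": This is Proposition 6.1.

"(ii)⇒(i)": Let $\mathcal K$ be the set of nonnegative pairs satisfying (i). It is the region above one branch of a hyperbola, so it is closed, convex, and stable under increasing either coordinate. If $(p,q)\notin\mathcal K$, separation gives $\alpha,\beta\ge0$ and $\mu>0$ with

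$$\alpha p+\beta q<\mu<\inf_{(p',q')\in\mathcal K}(\alpha p'+\beta q').$$

After slightly increasing $\alpha,\beta$ and normalizing, we have $\alpha,\beta>0$ and $\alpha+\beta+\mu=1$.

Condition (i) can be rewritten as $pq\ge\sin^2\theta\,(1+p)(1+q)$. Since $(h/\alpha,g/\beta)\notin\mathcal K$ whenever $g+h=\mu$, condition (6.6) holds. Insert (6.7) into (6.2) with $s=\frac c3e^{-\alpha\xi}$ and $t=\frac c3e^{-\beta\xi}$. We obtain $e^{\mu\xi}=O(e^{(\alpha p+\beta q)\xi})$ as $\xi\to+\infty$, which is false. ∎

**Corollary 6.4.** *Let $\gamma\in\,]0,1]$. The estimate*

$$\langle x-z,Az-Ay\rangle\le C\,\Gamma(x,y)^\gamma\big(\Gamma(x,y)+\Gamma(y,z)+\Gamma(x,z)\big)^{1-\gamma}$$

*holds with one constant for all $X$, all $A\in\mathcal S_\theta(X)$, and all $x,y,z$ if and only if*

$$\gamma\le\frac{1-\sin\theta}{1+\sin\theta}.$$

*Proof.* For sufficiency, use (6.2) with $p=q=\sin\theta/(1-\sin\theta)$ and optimize over $s=t$. For necessity, (6.6) holds when $0<\mu<\sin\theta$ and $\alpha=\beta=(1-\mu)/2$. Then (6.7) forces $\gamma\le(1-\mu)/(1+\mu)$. Let $\mu\uparrow\sin\theta$. ∎

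## 7. The range of the sum

An everywhere defined monotone operator $A$ is *rectangular* if $F_A$ is finite on $X\times\operatorname{ran}A$. This is the hypothesis of the Brézis-Haraux theorem [7]; see [4, Section 4] for the linear case. It can fail in $\mathcal S_\theta$.

**Example 7.1.** *Some $A\in\mathcal S_\theta(\mathbb R^2)$ is not rectangular.*

*Proof.* Choose $\kappa\in\,]0,1[$ with $2\kappa\le(1-\kappa)\tan^2\theta$. Let $\chi$ be smooth, with $\chi=0$ on $]-\infty,1]$ and $\chi=1$ on $[2,+\infty[$. Set

$$A(a,b)=\chi(a)\big(-\tfrac\kappa2a^{\kappa-1}b^2,\ a^\kappa b\big)+\lambda\nabla\Big[\big(\max\{3-a,0\}^3+b^2\big)^2\Big],$$

where the first term is zero for $a\le1$. The function in square brackets is convex and $C^2$.

For $a\ge2$, the first term has $\theta$-sectorial derivative by Proposition 2.1(ii). For $1\le a\le2$, its derivative is $O(1+b^2)$, while that of the second term is at least $4\lambda(1+b^2)\operatorname{Id}$. Hence $A\in\mathcal S_\theta(\mathbb R^2)$ for large $\lambda$.

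Now $A(3,0)=0$, and for every $a\ge3$,

$$F_A\big((0,2),0\big)\ge\langle(-a,1),A(a,1)\rangle\ge a^\kappa.$$

Thus $F_A((0,2),0)=+\infty$. ∎

The power bound (6.8) is an adequate substitute for rectangularity. Once it is available, the argument below follows the regularization and uniform boundedness method of [7, 8].

**Theorem 7.2.** *Let $A\in\mathcal S_\theta(X)$, and let $B\colon X\to2^X$ be maximal monotone. Then*

$$\overline{\operatorname{ran}}\,(A+B)=\overline{\operatorname{ran}A+\operatorname{ran}B}\quad\text{and}\quad\operatorname{int}\operatorname{ran}(A+B)=\operatorname{int}(\operatorname{ran}A+\operatorname{ran}B).$$

*Proof.* The inclusions "⊆" are clear. Fix $p,q$ as in Proposition 6.1, and set $\gamma=q/(1+q)<1$.

Let $w'=Ay+v$, where $y\in X$ and $v\in Bx_0$. Apply (6.8) with $x=2x_0-y$, $s=\frac12$, and $t=\frac12(1+\|z\|)^{-1/(1+q)}$. By (6.1), there is a constant $K$ such that

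$$(\forall z\in X)\quad\langle x_0-z,Az-Ay\rangle\le K(1+\|z\|)^\gamma. \tag{7.1}$$

The operator $A+B$ is maximal monotone. Given $w\in X$ and $\varepsilon\in\,]0,1]$, we can therefore find $z_\varepsilon$ with $w-\varepsilon z_\varepsilon\in(A+B)z_\varepsilon$. Combining (7.1) with the monotonicity of $B$ at $z_\varepsilon$ and $x_0$ gives

$$\tfrac\varepsilon2\|z_\varepsilon\|^2+\langle z_\varepsilon,w'-w\rangle\le K'(1+\|z_\varepsilon\|)^\gamma, \tag{7.2}$$

where $K'$ does not depend on $\varepsilon$.

If $w\in\operatorname{ran}A+\operatorname{ran}B$, take $w'=w$. Since $\gamma<1$, (7.2) implies $\varepsilon z_\varepsilon\to0$. Hence $w\in\overline{\operatorname{ran}}\,(A+B)$.

If $w\in\operatorname{int}(\operatorname{ran}A+\operatorname{ran}B)$, then $w'-w$ ranges over a neighbourhood of $0$. By (7.2) and the uniform boundedness principle, the vectors $z_\varepsilon/(1+\|z_\varepsilon\|)^\gamma$ are bounded, and hence so are the $z_\varepsilon$. Along some sequence $\varepsilon\downarrow0$, they converge weakly to a point $z$. Maximal monotonicity yields $w\in(A+B)z$. ∎

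## REFERENCES

[1] E. Asplund, "A monotone convergence theorem for sequences of nonlinear mappings," *Proceedings of Symposia in Pure Mathematics*, vol. 18, Part 1, pp. 1–9, 1970.

[2] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones," *Israel Journal of Mathematics*, vol. 26, pp. 137–150, 1977.

[3] S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich, and X. Wang, "Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative," *Nonlinear Analysis*, vol. 66, pp. 1198–1223, 2007.

[4] H. H. Bauschke, J. M. Borwein, and X. Wang, "Fitzpatrick functions and continuous linear monotone operators," *SIAM Journal on Optimization*, vol. 18, pp. 789–809, 2007.

[5] H. Brézis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, 1973.

[6] H. Brézis and F. E. Browder, "Nonlinear integral equations and systems of Hammerstein type," *Advances in Mathematics*, vol. 18, pp. 115–147, 1975.

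[7] H. Brézis and A. Haraux, "Image d'une somme d'opérateurs monotones et applications," *Israel Journal of Mathematics*, vol. 23, pp. 165–186, 1976.

[8] H. Brézis and L. Nirenberg, "Characterizations of the ranges of some nonlinear operators and applications to boundary value problems," *Annali della Scuola Normale Superiore di Pisa* (4), vol. 5, pp. 225–326, 1978.

[9] L. Caffarelli and L. Silvestre, "An extension problem related to the fractional Laplacian," *Communications in Partial Differential Equations*, vol. 32, pp. 1245–1260, 2007.

[10] A. Galichon and N. Ghoussoub, "Variational representations for $N$-cyclically monotone vector fields," arXiv:1207.2408, 2012.

[11] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark (editors), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[12] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific Journal of Mathematics*, vol. 17, pp. 497–510, 1966.

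[13] E. S. W. Shiu, "Cyclically monotone linear operators," *Proceedings of the American Mathematical Society*, vol. 59, pp. 127–132, 1976.

[14] A. Sommerfeld, "Mathematische Theorie der Diffraction," *Mathematische Annalen*, vol. 47, pp. 317–374, 1896.

[15] B. Van Scoy and L. Lessard, "Absolute stability via lifting and interpolation," arXiv:2209.06412, 2022.
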